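# Worst-case behavior of the risk-averse Newton method on small Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the worst-case complexity of the nonsmooth Newton method proposed by Ruszczyński for evaluating Markov risk measures. Let $\theta$ be the squared Hellinger diameter of the envelope of a law-invariant coherent risk measure that is finite on $\mathscr L_p$, $p<\infty$. Let $\alpha$ be the discount factor, and $\Lambda=\theta/(1-\alpha)$. For large $\Lambda$ and small $\varepsilon$, the number of steps needed for relative accuracy $\varepsilon$, in the worst case over chains and initial functions, is $\Lambda\log(1/\varepsilon)$ up to absolute constants. The lower bound holds for each such risk measure and each choice of subgradients. For a fixed risk measure it is attained on uncontrolled chains with $O(\log^6\Lambda\,\log(1/\varepsilon))$ states. We also show that Howard's policy iteration can take $\Omega(1/(1-\alpha))$ steps with two actions and only $O(\log(1/(1-\alpha)))$ states.

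**Keywords** Markov risk measures · Nonsmooth Newton method · Policy iteration · Lower bounds · Hellinger distance

**Mathematics Subject Classification** Primary 90C40 · 49M15; Secondary 90C60 · 91G70

## 1 Introduction

When risk is measured by a Markov risk measure, the value of a policy solves a nonsmooth equation. Ruszczyński [12, Sect. 9] proposed a Newton method for it, which solves one risk-neutral model per step, and proved global monotone convergence. His proof shows that a step is at least as good as a step of value iteration, so $O((1-\alpha)^{-1}\log(1/\varepsilon))$ steps suffice. Gargiani et al. [7] extended the method to the control problem and gave conditions for local quadratic convergence.

The method is policy iteration for an opponent who selects transition kernels. For a fixed discount factor, policy iteration is strongly polynomial in ordinary models [8,14,15] and in several robust models [1,2,17]. When the discount factor is part of the input, it can take exponentially many steps [3,9], even in deterministic models with two actions [16]. The examples use freely designed actions, and in [16] the number of steps is only a small power of the horizon $1/(1-\alpha)$.

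A given risk measure leaves the opponent much less freedom. For a mean–semideviation measure with a small weight, all admissible kernels are close to the nominal one. One might therefore hope for a better global bound, at least on small chains.

We show exactly how much can be gained, up to constants. For a law-invariant coherent risk measure on $\mathscr L_p$, $p<\infty$, the horizon may be multiplied by the squared Hellinger diameter $\theta$ of the risk envelope. When $\theta/(1-\alpha)$ is large, no further improvement valid for all initial functions is possible for any such measure. This remains so when the number of states is polylogarithmic in the horizon.

Our examples use an idea of Friedmann [6] and Fearnley [3]: a profitable cycle is never completed as long as the opponent is offered a slightly better exit at every step. Here the exits can be neither fully selected nor fully blocked, and the construction must lose only a constant factor against the upper bound.

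Section 2 describes the method and the parameter $\theta$, and Sect. 3 gives the upper bound. In Sect. 4 we state the lower bound and build its basic elements from an arbitrary risk measure. Section 5 combines them into circuits, Sect. 6 constructs a binary counter, and Sect. 7 completes the proof. Section 8 treats ordinary policy iteration.

## 2 The Newton method and the Hellinger diameter

All state and control spaces are finite, and $\|\cdot\|$ is the maximum norm. We write $\mu v$ for the integral of $v$ with respect to $\mu$. Given costs $c(x,u)$, a discount factor $\alpha\in(0,1)$, and compact convex sets $\mathscr A(x,u)$ of probability measures, define

$$\mathfrak Dv(x)=\min_u\Big\{c(x,u)+\alpha\max_{\mu\in\mathscr A(x,u)}\mu v\Big\}.$$

Its fixed point $\hat v$ is the optimal value [12, Thm. 4].

A *Newton step* from $v$ selects a maximizer $\mu(x,u)$ of $\mu v$ in every set $\mathscr A(x,u)$ and returns the solution $v'$ of

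$$v'(x)=\min_u\{c(x,u)+\alpha\,\mu(x,u)v'\}. \tag{1}$$

Starting from $v_1$, we obtain iterates $v_2,v_3,\dots$. With one control this is the method of [12, Sect. 9]; in general it is the first method of [7].

The operator in (1) is a monotone contraction. It is dominated by $\mathfrak D$ and agrees with $\mathfrak D$ at $v$. Hence $v'\le\mathfrak Dv'$, and $v\le\mathfrak Dv$ implies $v\le v'\le\hat v$. In particular $v_2\le v_3\le\dots\le\hat v$.

The squared Hellinger distance is $H^2(\mu,\nu)=\frac12\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. The number $1-H^2(\mu,\nu)$ is called the *affinity*.

Throughout, a *risk measure* is a real-valued, law-invariant, coherent functional $\rho$ on $\mathscr L_p$, $1\le p<\infty$, over an atomless probability space. It is continuous and has the form $\rho(Z)=\max_{g\in\mathscr A_\rho}\mathbb E[gZ]$, where $\mathscr A_\rho$ is a convex weakly\* compact set of densities [13]. This set contains the density $1$ (see [5, Ch. 4]).

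In a model governed by $\rho$, the envelope $\mathscr A(x,u)$ consists of the laws of the next state under the densities $g\in\mathscr A_\rho$. We call a kernel with values in the envelopes *admissible*.

**Definition 1** The *squared Hellinger diameter* of $\rho$ is

$$\theta(\rho)=\sup_{g,g'\in\mathscr A_\rho}\tfrac12\,\mathbb E\big(\sqrt g-\sqrt{g'}\big)^2 .$$

It vanishes only for the expectation. Passing to laws does not increase Hellinger distance, so $H^2\le\theta(\rho)$ on every envelope.

Let $\varphi(p)=\rho(\mathbb 1_B)$ for an event $B$ of probability $p$. This function is continuous, with $\varphi(0)=0$ and $\varphi(1)=1$. The admissible probabilities of $B$ fill the interval with endpoints

$$p^-=1-\varphi(1-p),\qquad p^+=\varphi(p). \tag{2}$$

In particular, $\theta\ge\frac12(\sqrt{p^+}-\sqrt{p^-})^2$.

**Example 1** For the Average Value at Risk at level $\beta\in(0,1)$, the densities satisfy $g\le1/\beta$. The total variation distance, which dominates $H^2$, is therefore at most $\min(1,1/\beta-1)$. For $p=1-\beta$ we have $p^-=0$. Thus $(1-\beta)/2\le\theta\le2(1-\beta)$.

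**Example 2** Consider the mean–semideviation of order $r\in[1,\infty)$ with weight $\kappa\in(0,1]$. Put $r'=r/(r-1)$ and $s=\min(2,r')$. The densities are $g=1+\xi-\mathbb E\xi$ with $\xi\ge0$ and $\|\xi\|_{r'}\le\kappa$. Hence $\mathbb E(\sqrt g-1)^2\le\mathbb E|g-1|^s\le4\kappa^s$.

Moreover, $\varphi(p)=p+\kappa p^{1/r}(1-p)$. Taking $p=1/2$ if $r\le2$, and $p=\kappa^{r'}/2$ if $r>2$, we obtain

$$\kappa^s/50\le\theta\le8\kappa^s .$$

## 3 A global contraction estimate

The following estimate is the benchmark for our examples. For controlled diffusions over a finite horizon, Kerimkulov et al. [10] proved fast convergence of policy iteration by a different argument, based on a change of measure.

**Theorem 1** *Suppose $\theta>0$ and $H^2(\mu,\nu)\le\theta$ whenever $\mu$ and $\nu$ belong to the same envelope. Let $\Lambda=\theta/(1-\alpha)$ and $R=20\max(\Lambda,\sqrt\Lambda)$. If $v\le\mathfrak Dv$, then every Newton step satisfies*

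$$\|\hat v-v'\|\le\frac R{1+R}\,\|\hat v-v\| .$$

*Proof* Let $M=\|\hat v-v\|>0$, $f=M-(\hat v-v)\ge0$, and $\delta=v'-v\ge0$. Fix $x$, let $u$ attain the minimum in (1), and put $\mu=\mu(x,u)$. Let $\nu\in\mathscr A(x,u)$ maximize $\nu\hat v$. Then

$$v(x)\le c(x,u)+\alpha\mu v,\qquad \hat v(x)\le c(x,u)+\alpha\nu\hat v,\qquad \mu v\ge\nu v.$$

Together with (1), these inequalities give

$$\delta(x)\ge\alpha\,\mu\delta,\qquad f(x)+\delta(x)\ge(1-\alpha)M+\alpha(\nu f+\mu\delta). \tag{3}$$

Put $s=\min(1,\sqrt\Lambda)$ and $a=M/(1+s/2+19\Lambda/s)$. For $y\ge0$ define

$$\psi(y)=s\Big(y\wedge a-\frac{(y\wedge a)^2}{2a}\Big),\qquad\chi(y)=y+\psi(y),\qquad w=\chi(a)=a+\frac{sa}2 .$$

We shall prove that $W=f+\chi(\delta)\ge w$. The function $\psi$ is concave and nondecreasing, with $\psi(0)=0$. Thus (3) implies

$$W(x)\ge(1-\alpha)M+\alpha\big(\nu f+\chi(\mu\delta)\big). \tag{4}$$

Let $e=(w-\min W)_+$ and $t=\delta\wedge a$, and let $V$ be the variance of $t$ under $\mu$. Then

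$$f\ge w-e-\chi(t),\qquad \chi(\mu\delta)\ge\chi(\mu t)=\mu\chi(t)+\frac{sV}{2a}.$$

Integrate $\chi(t)-\mu\chi(t)$ against $\nu-\mu=2\sqrt\mu(\sqrt\nu-\sqrt\mu)+(\sqrt\nu-\sqrt\mu)^2$. As $\chi$ is 2-Lipschitz, the Cauchy–Schwarz inequality yields

$$(\nu-\mu)\chi(t)\le4\sqrt{2\theta V}+2\theta w\le\frac{sV}{2a}+\frac{19\theta a}s .$$

Substituting in (4) and using the definition of $a$, we get

$$W(x)\ge(1-\alpha)M+\alpha(w-e)-19\theta a/s=w-\alpha e .$$

This holds for every $x$, so $e=0$. Consequently $f+\delta\ge w-sa/2=a$. This means $\hat v-v'\le M-a$, and $a\ge M/(1+R)$. □

## 4 The lower bound: switches and mixers

We now state the main result. Its proof occupies Sects. 4–7.

**Theorem 2** *There exist absolute constants $c,\Lambda_0>0$ with the following property. Let $\rho$ be a risk measure as in Sect. 2, let $\Lambda=\theta(\rho)/(1-\alpha)\ge\Lambda_0$, and let $k\ge1$ be an integer. Then there exist an uncontrolled chain with costs in $[0,1]$ and an initial function $v_1$ such that, for every choice of maximizers,*

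$$\|\hat v-v_\ell\|\ge\frac{100^{-k-1}}{1-\alpha},\qquad 2\le\ell\le ck\Lambda .$$

*The chain has at most $C(\rho)\,k\log^6\Lambda$ states, where $C(\rho)$ depends only on $\rho$.*

For costs in $[0,1]$ we have $\|\hat v-v_2\|\le1/(1-\alpha)$. The two theorems therefore give the following.

**Corollary 1** *Let $\Lambda\ge\Lambda_0$ and $0<\varepsilon\le10^{-5}$. The number of steps needed to reach $\|\hat v-v_\ell\|\le\varepsilon/(1-\alpha)$, in the worst case over models with costs in $[0,1]$ and over initial functions, lies between two absolute positive multiples of $\Lambda\log(1/\varepsilon)$. For every fixed $\rho\ne\mathbb E$, it can be $\exp(\Omega(n^{1/6}))$ on chains with at most $n$ states, for suitable $\alpha$.*

For the mean–semideviation of order $r\le2$, for example, the count is of order $\kappa^2(1-\alpha)^{-1}\log(1/\varepsilon)$. For $r>2$ the exponent of $\kappa$ becomes $r/(r-1)$.

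From now on there are no controls, and $\theta=\theta(\rho)>0$. We first need a coin that the opponent can bias efficiently. A single event need not capture Hellinger distance up to a constant factor (cf. [11]), so there are two cases.

**Lemma 1** *For an absolute constant $c>0$, at least one of the following holds.*

(i) *For some $p$, the Bernoulli laws with the parameters (2) satisfy $H^2\ge c\theta$.*

(ii) *There are numbers $p^\pm\in[\frac14,\frac34]$ with $p^+-p^-\ge c$, and a finite probability tree whose leaves, all at depth $T\le1/\theta$, are labeled heads or tails. The probability of heads lies in $[\frac14,\frac34]$ under every admissible kernel. Starting from any such kernel, $k\ge1$ Newton steps for maximizing this probability make it at least $p^+$ and within $4^{-k}$ of its maximum. For minimization, they make it at most $p^-$ and within $4^{-k}$ of its minimum.*

*Proof* Let $\delta$ be a small absolute constant and $\zeta=\delta^2$. Suppose (i) fails with $c=\zeta^2$. By the triangle inequality, some $g\in\mathscr A_\rho$ satisfies $\theta/4\le\mathbb E(\sqrt g-1)^2\le2\theta$.

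Let $B$ be $\{g>1+\zeta\}$ or $\{g<1-\zeta\}$, and put $p=P(B)$, $q=\mathbb E[g\mathbb 1_B]$. Both numbers lie between the endpoints (2), so $(\sqrt q-\sqrt p)^2\le2\zeta^2\theta$. Since $|q-p|\ge\zeta p$, we also have $(\sqrt q+\sqrt p)^2\le6|q-p|/\zeta$. Multiplying these inequalities gives $|q-p|\le12\zeta\theta$. Therefore

$$\mathbb E\big[|g-1|\,;\,|g-1|>\zeta\big]\le\theta/8 .$$

It follows that $f=(g-1)\mathbb 1_{\{|g-1|\le\zeta\}}$ satisfies

$$\theta/8\le\mathbb Ef^2\le10\theta,\qquad|\mathbb Ef|\le\theta/8,\qquad\mathbb E[gf]-\mathbb Ef=\mathbb Ef^2 .$$

In particular $\theta\le8\zeta^2$. The variances of $f$ under $P$ and $gP$, and the difference of its means, thus lie between absolute positive multiples of $\theta$. Rounding $f$ to a fine grid in $[-\zeta,\zeta]$ preserves this.

The tree records $T=\lceil\delta/\theta\rceil$ independent samples of the rounded $f$. Note that $T\ge2$ and $T\theta\le2\delta$. Heads means that the sum of the samples exceeds its mean under $P$.

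By the Berry–Esseen theorem [4], the distribution function of the normalized sum is, under either law, within $O(\zeta/\sqrt{T\theta})=O(\delta^{3/2})$ of the normal one. So heads has probability $\frac12+O(\delta^{3/2})$ under $P$, and at least $\frac12+c'\sqrt\delta$ under $gP$, with an absolute $c'>0$.

From any node, the path laws of two admissible kernels have affinity at least $(1-\theta)^T$. Their probabilities of heads therefore differ by at most $\sqrt{2T\theta}\le2\sqrt\delta$.

Apply Theorem 1 to the tree, with absorbing leaves and the auxiliary discount factor $1-1/T$. Discounting multiplies each layer by a number in $[\frac14,1]$ and does not change the maximizers. Hence each Newton step multiplies the largest error in the probabilities by at most $80\sqrt{2\delta}\le1/4$. After one step this error is $O(\delta)$, which is small compared with $c'\sqrt\delta$. This proves (ii). □

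Put $K=\lceil C/\theta\rceil$ for a large absolute constant $C$, and

$$\gamma=\alpha^K,\qquad h=1-\gamma,\qquad\eta=10^{-6}.$$

For large $\Lambda$, the number $h$ lies between two absolute multiples of $1/\Lambda$. We always assume that $h$ is below a sufficiently small absolute constant; this determines $\Lambda_0$.

An *element of order $n$* with input states $a,b$ is an acyclic set of zero-cost states with a root $y$. Every path from $y$ leaves it for $a$ or $b$ after exactly $nK$ transitions, the last of which is deterministic. The element can be entered only at its root.

We write $y_\ell=v_\ell(y)$ and $y_\infty=\hat v(y)$, and call $\ell\ge2$ the *time*. Then

$$y_\ell=\gamma^n\big[w_\ell a_\ell+(1-w_\ell)b_\ell\big], \tag{5}$$

where the *weight* $w_\ell$ is the probability of leaving for $a$ under the kernel selected at $v_{\ell-1}$. The *signal* at time $\ell$ is $a_\ell-b_\ell$.

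**Lemma 2** (i) *For $\lambda\in(0,1)$ there is an element $M_\lambda(a,b)$ of order 1, a* mixer, *whose weight never exceeds $\lambda$ and equals $\lambda$ after a positive signal.*

(ii) *For $n\ge1$ there is an element $S_n(a,b)$ of order $n$, a* switch, *with at most $C(\rho)n^2$ states and with numbers $w^\pm$ such that the following holds. If the signal is positive at times $\ell-k,\dots,\ell-1$, where $k\ge1$, then $w_\ell\ge1-\eta^n$ and $|w_\ell-w^+|\le\eta^n2^{-k}$. If it is negative at these times, then $w_\ell\le\eta^n$ and $|w_\ell-w^-|\le\eta^n2^{-k}$.*

*The function $v_1$ can be chosen to make $w_2=\lambda$ in every mixer, and to make $w_2$ equal to either of $w^\pm$ in each switch.*

*Proof* A mixer is one toss with a probability $p$ such that $\varphi(p)=\lambda$, followed by deterministic paths.

A switch tosses the coin of Lemma 1 $N$ times. It has a separate copy of the coin at each pair $(t,j)$, meaning $j$ heads in $t$ tosses. It leaves for $a$ if the final count is at least $j^*$, the threshold of the likelihood ratio test between $p^-$ and $p^+$. Both error probabilities of this test are at most $A^N$, where $A$ is the affinity of the two Bernoulli laws.

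Call $(t,j)$ *live* if the outcome is still undecided there. We claim that at each live pair the heads successor has a strictly larger probability of reaching $a$ than the tails successor, under every admissible kernel.

Let $\pi(t,j)$ be the probability of heads. Let $d(t,j)$ be the probability of reaching $a$ from $(t,j+1)$ minus that from $(t,j)$. Then $d(N,j)=\mathbb 1_{\{j=j^*-1\}}$ and

$$d(t,j)=\pi(t,j+1)\,d(t+1,j+1)+(1-\pi(t,j))\,d(t+1,j).$$

This proves the claim when all $\pi$ lie in $(0,1)$. If $p^-=0$ and $p^+<1$, then $j^*=1$, and the claim holds because tails always has positive probability. The case $p^->0$, $p^+=1$ is symmetric. If $p^-=0$ and $p^+=1$, take $N=1$.

Consequently, a positive signal makes every live coin perform a Newton step toward heads. Its probability of heads becomes at least $p^+$, and comparison with the binomial law gives $w_\ell\ge1-A^N$. Negative signals are symmetric. Let $w^\pm$ be the weights when all coins have their extreme probabilities.

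In case (i) of Lemma 1, these weights are reached at once, and $N=O(n/\theta)$ suffices. In case (ii), $A$ is bounded away from 1 and

$$|w_\ell-w^\pm|\le\min(A^N,N4^{-k})\le(NA^N)^{1/2}\,2^{-k},$$

so $N=O(n)$ suffices. In both cases the duration is $O(n/\theta)$, and deterministic paths extend it to $nK$.

Finally, all random transitions lead to non-root states. On these states, let $v_1$ be the largest admissible probability of reaching the desired input. □

## 5 Circuits

A *circuit* is a chain made of elements and *constants*. A constant $b$ is an absorbing state with cost $(1-\alpha)b$. Roots and constants are called *nodes*. Attaching new elements does not affect existing nodes.

All constants, and hence all values, will lie in $[-40,40]$. Consider two solutions of equations (5) for a set of elements. Suppose the weights differ by at most $\delta$, and the inputs from outside the set by at most $\delta'$. Every equation contracts by $\gamma$, so

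$$\text{the two solutions differ by at most }\ \delta'+80\delta/h. \tag{6}$$

Mixers whose inputs never change order compute affine functions exactly.

**Lemma 3** *There are absolute constants $C_0,c_0>0$ such that mixers and constants can compute each function below. The output is exact at any given time, provided that the inputs satisfied the stated bounds at all earlier times.*

(i) *$\kappa a+b$, where $|a|\le6$, $0<\kappa\le1-4h$, and the constant $b$ satisfies $|b|\le1-\kappa$.*

(ii) *$k_1y^1+k_2y^2+b$, where $|y^j|\le1$, $|y^1-y^2|\le d\le2$, $k_j>0$, and $1-k_1-k_2\ge C_0(h+|b|+k_2d)$.*

(iii) *$b+\sum_{j=1}^nk_jy^j$, where $|y^j|\le1$, $k_j>0$, $|b|\le1/2$, and $nh+\sum_jk_j\le c_0$.*

*The number of nodes is $O(1)$ in (i) and (ii), and $O(n)$ in (iii).*

*Proof* It suffices to check that all signals remain positive.

(i) Put $\lambda=\sqrt\kappa/\gamma$, $a'=M_{1-\lambda}(12,a)$ and $y=M_\lambda(a',b')$. Choose the constant $b'$ so that $y=\kappa a+b$. Since $\gamma(1-\lambda)\ge(1-\kappa)/4$,

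$$a'-b'=\sqrt\kappa\,a+12\gamma-\frac b{\gamma(1-\lambda)}\in(0,22].$$

In particular $|b'|\le34$.

(ii) Put $\lambda=(d+h)/10$ and $y'=M_\lambda(20,y^2)$. Then $y^1\le y^2+d<y'\le6$. Let $k'=k_2/(\gamma(1-\lambda))$ and $y''=M_{k'/(k_1+k')}(y',y^1)$. With $\kappa=(k_1+k')/\gamma$,

$$\kappa y''=k_1y^1+k_2y^2+20\gamma\lambda k'.$$

Both $\kappa-k_1-k_2$ and the last term are $O(h+k_2d)$. Thus (i) applies to $y''$ if $C_0$ is large.

(iii) Put $\beta_j=(2C_0+1)(h+4k_j)$ and $k_j'=2k_j/\prod_{i>j}(1-\beta_i)$. For small $c_0$ we have $k_j'\le4k_j$. Starting from $z^0=0$, compute $z^j=(1-\beta_j)z^{j-1}+k_j'y^j$ by (ii). Then compute $z^n/2+b$ by (i). □

Set

$$m=\lceil\log_2(1/h)\rceil,\qquad D=6m^3,\qquad\tau=h^3 .$$

Note that $\eta^m\le h^{19}$.

**Definition 2** A node $z$ is a *pulse* with time $t$ and height $\omega$ if $0\le z_\ell\le\tau\omega$ for $\ell<t$, and $0\le\omega-z_\ell\le\tau\omega2^{t-\ell}$ for $\ell\ge t$.

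A node $g$ with values in $[0,1]$ is a *trigger* with time $t$ if $g_\ell\le1/10$ for $\ell<t$, $g_\infty\ge1/5$, and $g_\infty-g_\ell\le\tau2^{t+D-\ell}$ for $\ell\ge t+D$.

A pulse of height 1 is a trigger. A construction for height 1 applies to any height $\omega\le1$ after its constants are multiplied by $\omega$.

**Lemma 4** *From a trigger with time $t$, $O(D)$ nodes produce a pulse with time $t+3D$ and height $1/100$.*

*Proof* At most $D$ of the values $g_\ell$ lie in $(\frac1{10},\frac18)$. This interval therefore contains a subinterval $(b,b+\zeta)$ free of them, with $\zeta=1/(40(D+1))$. Let $t'\in[t,t+D]$ be the first time at which $g_\ell>b$. Put $n=t+3D-t'$ and $\xi=h^4$, and define

$$y^0=g,\qquad y^i=S_m\big(y^{i-1},\,\gamma^{(i-1)m}(b+i\xi)\big),\quad i=1,\dots,n .$$

Each switch initially favors its constant. Write $\tilde y^i=\gamma^{-im}y^i$. By induction on $i$, the signal of switch $i$ is negative before time $t'+i-1$ and positive from then on, and

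$$|\tilde y^i_\ell-b-i\xi|\le\xi/2\quad(\ell<t'+i),\qquad\tilde y^i_\ell\ge g_\ell-i\xi\quad(\ell\ge t'+i).$$

Indeed, the signs imply these bounds because $\eta^m\le\xi/2$. The bounds imply the signs at the next switch because $(2n+1)\xi<\zeta$.

Thus $0\le\tilde y^n_\ell-b\le(n+1)\xi$ before time $t+3D$, while $\tilde y^n_\infty-b\ge1/15$. For $\ell\ge t+3D$, Lemma 2 and (6) give

$$y^n_\infty-y^n_\ell\le\tau2^{t+D-\ell}+80h^{18}\,2^{t+3D-\ell}.$$

As $\gamma^{nm}\ge1/2$, Lemma 3(i) computes $(\tilde y^n-b)/(100(\tilde y^n_\infty-b))$. This is the required pulse. □

## 6 A binary counter

We now turn one pulse into two nodes that overtake each other about $L$ times, using $O(\log L)$ nodes. Their total increase will be a fixed fraction of the height of the pulse.

Let $L\ge4$ be a power of two, and shift time so that the pulse has time 0. Let $\bar\ell$ be the point of $[-1,L-1]$ nearest to $\ell$. Define $Z_{q,r}(\ell)$ as the largest integer that does not exceed $\bar\ell$ and is congruent to $r$ modulo $q$. Our aim is to generate $Z^0=Z_{2,0}$ and $Z^1=Z_{2,1}$.

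We first describe an *ideal* circuit without discounting. Its nodes are convex combinations plus constants, and exact switches $S(a,b)$. An exact switch copies the current value of the input that was larger at the preceding time.

The circuit has levels $q=L,L/2,\dots,2$. Level $q$ receives a pair $(A,B)$, intended to equal $(Z_{2q,0},Z_{2q,q})$. It forms $X=(A+B+q)/2$ and a node $Y$, and passes on the pair $(X,\,Y+q/2)$. At the top level, $A$ jumps from $-2L$ to $0$ at time 0, and $B=-L$. The pair passed on by level 2 is intended to equal $(Z^0,Z^1)$, and we give it that name.

At level 2 we put $Y=S(A,B)$. A level $q\ge4$ uses the final pair to form two *exits*:

$$a^1=X-q+\frac{Z^1-X-q+4}4,\qquad a^0=X-q+\frac{Z^0-X-q+3}4+\frac{q/2-3-(Z^0-X)}{4q}.$$

For each *source* $I\in\{A,B\}$ it has a *gate*

$$x^1=S(u,a^1),\qquad x^0=S(x^1,a^0),\qquad u=x^0+\frac{I-x^0}{16q}.$$

The node $Y$ is a switch between the nodes $x^0$ of the two gates.

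**Lemma 5** *There are switch positions at every time, constant for $\ell\le0$ and for $\ell\ge L-1$, with the following properties. The equations of the ideal circuit have a solution in which all pairs take their intended values. At this solution every signal has absolute value at least $1/(64L)$ and selects the position for the next time.*

*Proof* For the intended values, $X=Z_{q,0}$. Let $j=\bar\ell-X\in\{0,\dots,q-1\}$. One source, called *fresh*, equals $X$. The other, called *stale*, equals $X-q$. They exchange roles when $j$ returns to 0.

The level passes on the correct pair if $Y=X-q$ for $j<q/2$ and $Y=X$ for $j\ge q/2$. For $q=2$ this is immediate.

Let $q\ge4$. The pair $(Z^0-X,Z^1-X)$ equals $(j,j-1)$ for even $j$ and $(j-1,j)$ for odd $j$. Substitution gives three facts.

(a) For even $j$, $a^0-a^1=(q/2-3-j)/(4q)$, and the numerator is odd. For odd $j$, $a^1-a^0\ge3/8$.

(b) $a^1\le X-q-\frac14$ for $j\le q-4$, and $a^1\ge X-q+\frac14$ for $j\ge q-3$. Also $a^0\le X-q-\frac18$ for $j\le q-3$.

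(c) $X-2q\le a^i\le X-q+1$.

A gate is in position $E_i$ if only $x^i$ selects its exit; then $x^0=a^i$. It is *closed* if neither exit is selected; then $x^0=x^1=u=I$. We prescribe the positions as follows.

- The fresh gate is in $E_1$ for even $j\le q/2-2$, in $E_0$ for odd $j\le q/2-2$, and closed for $j\ge q/2-1$.
- The stale gate is closed for $j\le q-3$ and in $E_1$ for $j\ge q-2$.
- The node $Y$ selects the stale gate for $j<q/2$ and the fresh gate otherwise.

These positions give the required values of $Y$. It remains to check the signals.

*Fresh gate.* In $E_1$, (c) gives $u>a^1$, so $x^1$ abandons its exit. By (a), $x^0$ selects its exit exactly when $j<q/2-2$. In $E_0$ we have $a^0<x^1=u\le a^0+\frac18<a^1$, so the next position is $E_1$. A closed fresh gate stays closed by (c).

*Stale gate.* By (b), a closed stale gate stays closed for $j\le q-4$, and its signals at $j=q-3$ select $E_1$. For $j\ge q-2$ we have $u<a^1$ by (b) and $a^0<a^1$ by (a), so it stays in $E_1$.

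*The node $Y$.* For $j\le q/2-2$, the fresh gate has $x^0\le X-q-\frac18$ and the stale gate has $x^0=X-q$. For larger $j$, the fresh gate has $x^0=X$ and the stale gate has $x^0\le X-q+1$.

The positions at $j=q-1$ thus reproduce themselves. After the exchange of roles they are the positions prescribed for $j=0$. Every comparison above has margin at least $1/(64q)$. □

To pass to a discounted chain, we give each node its own scale.

**Lemma 6** *There is an absolute constant $c_1>0$ such that the following holds whenever $Lmh\le c_1$. From a pulse with time 0 and height 1, $O(\log L)$ nodes produce a* clock*: a pair of nodes $z^0,z^1$ such that, for some $\sigma\in[c_1/2,c_1]$,*

$$|z^i_\ell-\sigma Z^i(\ell)/L|\le2\tau\ \ \text{for all }\ell,\qquad z^i_\infty-z^i_\ell\le2\tau\,2^{L-1-\ell}\ \ \text{for }\ell\ge L-1 .$$

*Proof* Assign numbers $e(y)$ to the nodes of level $q$:

| $y$ | $A,B$ | $X$ | $a^i$ | $u$ | $x^1$ | $x^0$ | $Y$ | outgoing pair |
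|---|---|---|---|---|---|---|---|---|
| $e(y)$ | $q$ | $0.9q$ | $0.65q$ | $0.6q$ | $0.6q-0.005$ | $0.6q-0.01$ | $0.55q$ | $0.5q$ |

Here the first member of the outgoing pair is a separate copy of $X$.

For an affine node $y=\sum_jk_jy^j+b$, call $\sum_jk_je(y^j)-e(y)$ its *slack*. The exits put weight at least $3/4$ on $X$. Hence the slack is at least $q/40$ at every affine node other than $u$. At $u$ it is at least $0.015$. Each input of a switch has a value of $e$ exceeding that of the switch by at least $0.005$.

Put $f(y)=2-e(y)/L\in[1,2]$ and $s=c_1/L$. We represent $y$ by $\hat y=sy/f(y)$. An affine relation becomes

$$\hat y=\sum_jk_j\frac{f(y^j)}{f(y)}\,\hat y^j+\frac{sb}{f(y)} .$$

Its coefficients sum to at most $1-\text{slack}/(2L)$.

All ideal values are bounded by $3L$ in absolute value. At level $q$ we have $|b|\le2q$, and two inputs of an affine node differ by at most $2q$. Their scaled values therefore differ by at most $5sq$. At $u$ we have $b=0$, and the coefficient of the source is at most $1/(8q)$. For small $c_1$, all these relations are thus realized by Lemma 3(i) or (ii), with $d=6sq$.

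For a switch $y$, multiply each input $\hat a$ by $\gamma^{-m}f(a)/f(y)$ and apply $S_m$. The multiplier is at most $1-4h$ because $Lmh\le c_1$, so Lemma 3(i) applies. It also produces the top node $\hat A$ from the pulse.

Start the switches in the positions of Lemma 5. Suppose that at some time the switches favor the prescribed inputs and the mixers have their nominal weights. By (6), all values are then within $\tau+80\eta^m/h\le2\tau$ of the scaled ideal values. This error is much smaller than the scaled margin $s/(128L)\ge c_1h^2/128$. Hence the switch signals have the ideal signs, and the input bounds of Lemma 3 hold.

Induction on time proves the first estimate, with $\sigma=c_1/(2-1/L)$. The signals keep their signs from time $L-1$ on, so Lemma 2 and (6) give the second. □

## 7 Restarting the counter

A clock runs for only $O(\Lambda/\log\Lambda)$ steps, because its switches have order $m$. To remove the logarithm, we need a gate that a clock can hold back and that then restores a pulse of fixed height. Its cycle will use switches of order 1. Their errors are caught by longer switches, which are rarely visited once the gate has closed.

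**Lemma 7** *Let $I$ be a pulse with time 0 and height 1, and let $t\ge0$. Suppose two nodes have values $\gamma^{-m(m+1)/2}a^i_\ell$, $i=0,1$, where:*

(i) *$a^i_\ell\in[\frac1{20},\frac1{12}]$ and $9h\le|a^0_\ell-a^1_\ell|\le31h$;*

(ii) *the larger number is $a^1_\ell$ for $\ell<0$, and $a_\ell^{\ell\bmod2}$ for $0\le\ell\le t$;*

(iii) *$a^i_\infty-a^i_\ell\le h^22^{t-\ell}$ for $\ell\ge t$.*

*Then $O(m)$ further nodes produce a trigger with time $t+1$.*

*Proof* Denote the given nodes by $b^{i,m+1}$, and define

$$b^{i,j}=S_j(z,b^{i,j+1})\quad(j=1,\dots,m),\qquad b^i=b^{i,1},$$

$$x^1=S_1(u,b^1),\qquad x^0=S_1(x^1,b^0),\qquad u=M_h(I,x^0),\qquad z=\gamma^{1000}u .$$

The last element is a deterministic path. All these nodes have values in $[0,1]$. Call a switch of order $j$ *open* if its weight is at most $\eta^j$. Initially all switches are open. We show that $u$ is the trigger.

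*Step 1: the gate is held back.* We claim that at each time $\ell\le t$ all $b^{i,j}$ are open. In addition, $x^1$ is open if $\ell$ is negative or even, and $x^0$ is open otherwise. Assume this at time $\ell$, omit the index, and put $M=\max(a^0,a^1)$.

The value $b^i$ is a convex combination of $a^i$ and the numbers $\gamma^{j(j+1)/2}z$, the $j$th of which has weight at most $\eta^j$. In particular $b^i\le\max(a^i,z)$.

Discounting lowers each of $x^0,x^1$ by at most $h$, and $u-x^0\in[-2h,h]$. One of these two switches is open. Solving the equations of the cycle therefore gives

$$\min(b^0,b^1)-5h\le u\le\max(b^0,b^1)+2h. \tag{7}$$

We have $(1-\gamma^{1000})/20\ge45h$. Thus $z>M$ would imply $u\ge z+45h$, contrary to (7). Hence

$$u\le M+2h,\qquad z\le M-43h\le\min(a^0,a^1)-12h .$$

It follows that $0\le a^i-b^i\le2\eta(M-z+h)$. From (7) and $z\ge u-1000h$ we get

$$M-z\le1036h+2\eta(M-z+h).$$

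So $M-z+h\le1100h$, and

$$a^i-h/100\le b^i\le a^i. \tag{8}$$

In particular $b^i>z$. This forces $b^{i,j+1}>z$ for every $j$, so all $b^{i,j}$ remain open. For the cycle there are three cases.

- If $\ell<0$, the inputs $I,b^0,b^1$ of the cycle are at most $M$. Then $u\le\gamma M\le M-h/20<b^1$, and $x^1$ remains open.
- If $\ell\ge0$ is even, then $x^1\le a^1+h<b^0$. Thus $x^0$ is open at the next time.
- If $\ell\ge0$ is odd, then $x^0\le a^0+h$ and $u\le a^0+2h<b^1$. Thus $x^1$ is open at the next time.

This proves the claim. Hence $u_\ell\le\frac1{12}+2h\le\frac1{10}$ for $\ell\le t$. With $r=\max_ia^i_\infty$, relations (7) and (8) also give $u_t\ge r-40h$.

*Step 2: the gate closes.* The iterates are nondecreasing. Therefore every switch $y=S_j(a,b)$ satisfies, whatever its signal,

$$y_{\ell+1}\ge\gamma^j\big[(1-\eta^j)a_\ell+\eta^j\min(a_\ell,b_\ell)\big]. \tag{9}$$

Applying this for $j=m,\dots,1$, we obtain

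$$b^i_{\ell+m}\ge\Big(1-\eta^m-h\sum_{j\ge1}j\eta^{j-1}\Big)z_\ell\ge(1-1002h)u_\ell .$$

Two more applications give $x^1_{\ell+m+1}\ge(1-1.01h)u_\ell$ and $x^0_{\ell+m+2}\ge(1-2.02h)u_\ell$. The mixer has a positive signal from time 0 on, since $I\ge1-\tau>\gamma\ge x^0$. Consequently

$$u_{\ell+m+2}\ge(1-4.02h)u_\ell+0.99h,\qquad\ell\ge0 .$$

Hence $u_\infty\ge1/5$. Moreover, while $u\le1/8$ it gains at least $h/3$ every $m+2$ steps. From time $t_1=t+4m^3$ on we therefore have $u\ge r+m^2h$, and so

$$z>\gamma^{-m^2}r\ge b^{i,m+1}.$$

All $b^{i,j}$ then lie below $z$, and their signals are positive. The signal of $x^1$ is positive as well.

From time $t_1+1$ on, these switches satisfy (9) with the same time on both sides. The preceding calculation then gives $x^1\ge(1-1.01h)u>z>b^0$, so the signal of $x^0$ is also positive. By Lemma 2, (iii) and (6),

$$u_\infty-u_\ell\le(100/h)\,2^{t_1+1-\ell}\le\tau2^{t+D-\ell},\qquad\ell\ge t+D.\qquad\square$$

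*Proof of Theorem 2* Let $L$ be the largest power of two with $Lmh\le c_1$. Put $L'=L+3D$ and $N=\lfloor c_2/(hL)\rfloor$, with a small absolute constant $c_2$. For small $h$ we have

$$3D\le L,\qquad N=O(m),\qquad NL'\ge c_2/(2h).$$

Given a pulse $I_0$ with time 0 and height 1, we construct pulses $I_n$ with times $nL'$ and height $1/100$, for $n=1,\dots,N$.

Suppose $I_0,\dots,I_n$ are available and $n<N$. Lemma 4 supplies further pulses with times $jL'+3D$, $j<n$, and heights at least $10^{-4}$. Attach a clock to each of these $2n+1$ pulses, reusing the nodes built earlier.

A clock started at time $t_0$ runs during $[t_0,t_0+L-1]$. All starting times are even. At each time in $[0,t]$, where $t=nL'+L-1$, one or two clocks are running. None runs at any other time.

By Lemma 3(iii), we can form nodes $\gamma^{-m(m+1)/2}a^i$ such that, up to an error $h^2$,

$$a^i_\ell=\frac1{16}+10h\Big(i+\sum_{t_0}\big[Z^i(\ell-t_0)-Z^i(-1)\big]\Big),\qquad i=0,1 .$$

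Indeed, the coefficients of the clock outputs sum to $O(NLh/c_1)$, which is small when $c_2$ is small.

Up to $2h^2$, the difference $a^0_\ell-a^1_\ell$ equals $10h$ or $30h$ at even times in $[0,t]$, and $-10h$ at all other times. Conditions (i) and (ii) of Lemma 7 follow for small $c_2$, and Lemma 6 gives (iii). We obtain a trigger with time $nL'+L$. Lemma 4 turns it into $I_{n+1}$.

This *stage* delays a pulse by $NL'$ steps and divides its height by 100. It has $O(ND)=O(m^4)$ nodes, and so at most $C(\rho)m^6$ states.

The constant 1 is a pulse with time 2 and height 1. After $k$ stages we have a pulse with time $2+kNL'$ and height $100^{-k}$. Before that time, the error at this node is at least $(1-\tau)100^{-k}$.

Finally, all costs lie in $[-40(1-\alpha),40(1-\alpha)]$. Map this interval increasingly and affinely onto $[0,1]$. The maximizers are unchanged, and the errors are divided by $80(1-\alpha)$. Since $1/h$ is of order $\Lambda$, the theorem follows. □

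## 8 Relation to risk-neutral policy iteration

When the risk measure permits exact switches, the counter alone suffices and the number of states drops further.

**Corollary 2** *There is an absolute constant $c>0$ such that the following holds for all $\alpha$ sufficiently close to 1. For the Average Value at Risk at level $1/2$, there exist a chain with $O(\log\frac1{1-\alpha})$ states and costs in $[0,1]$, and an initial function, such that*

$$\|\hat v-v_\ell\|\ge\frac c{1-\alpha},\qquad2\le\ell\le\frac c{1-\alpha}.$$

*The same bound holds for Howard's policy iteration, from a suitable initial policy, in an expected value model of this size with at most two actions per state.*

*Proof* For this measure a fair toss has $p^-=0$ and $p^+=1$. We may therefore take $K=2$ and use exact switches of order 1, each with $O(1)$ states.

Repeat the proof of Lemma 6 with these switches in place of $S_m$, and with the constant 1 as the pulse. No errors arise, and the only requirement is $Lh\le c_1$. Take the largest such power of two $L$, which is of order $1/(1-\alpha)$. During the first $L/2$ steps, $z^1$ remains at least $c_1/8$ below its limit. Rescaling the costs gives the first assertion.

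Each state has at most two successors, so each envelope is a segment or a point. Regard its endpoints as actions and the costs as rewards. Howard's method is then the Newton method with maximizers chosen among the endpoints. □

A model with $n$ states and two actions has at most $2^n$ policies, so the order of the number of states cannot be reduced. Scherrer [14] bounds the number of steps of Howard's method in such a model by $O\big(\frac n{1-\alpha}\log\frac1{1-\alpha}\big)$. On the models of Corollary 2, this bound is attained up to a factor of order $\log^2\frac1{1-\alpha}$.
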